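\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A Generalized Coupon Collector with Limited Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the generalized coupon collector problem of Xu and Tang, each run offers $d$ of the $n$ coupons and one of them is kept. A collector who knows his holdings completes $m$ sets in about $(n\log n)/d$ runs. We determine how much of this factor $d$ remains when he carries only $M$ bits from one run to the next. Fix $d\ge2$ and $m\ge1$, and suppose that $\frac{6\log 2}{\pi^2}\cdot\frac{dM\log n}{mn}\to\kappa\in[0,\infty]$. We show that the least expected number of runs is $(\tau_d(\kappa)+o(1))\,n\log n$, where $\tau_d$ solves an explicit equation and decreases strictly from $1$ to $1/d$. The lower bound holds for every strategy, and does not require the collector to recognize that he has finished. Thus choice has no first-order value exactly when $M=o(n/\log n)$, and has its full first-order value exactly when $M\log n/n\to\infty$. In between, the number of sets enters the leading term.
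\end{abstract}

\section{Introduction}

A collector who receives one of $n$ equally likely coupons in each run needs about $n\log n$ runs to complete a set, and each further set adds only about $n\log\log n$ runs \cite{NS}. Xu and Tang \cite{XT} studied a collector who is offered $d$ distinct coupons in each run and keeps one. They showed that he is $d$ times faster, which to first order is as good as keeping all $d$.

Their motivation was a transmitter that must deliver $m$ packets to each of $n$ users, and can serve one of the $d$ users whose channels are currently best. The same kind of choice underlies balanced allocation \cite{ABKU}. The rules analyzed in \cite{XT} maintain a counter for every user, and so use order $n$ bits. It is natural to ask how far this state can be reduced before the factor $d$ is lost.

We answer this question in the following model. In each run the collector sees an independent \emph{pack}, which is a uniformly random ordered $d$-tuple of distinct coupons. He keeps one of them and cannot inspect it again. An \emph{$M$-bit collector} has one of at most $2^M$ memory states between runs. The coupon that he keeps and his next state are arbitrary functions of the current state, the pack, the index of the run, and a random seed independent of the packs. The index and the seed are free of charge, and there is no limit on computation. Let $D$ be the first run after which he holds at least $m$ copies of every coupon. He need not know when this happens. We study
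\[
T^d_{m,n}(M)=\inf E(D),
\]
where the infimum is over all $M$-bit collectors.

Throughout, $d\ge2$ and $m\ge1$ are fixed, $n\to\infty$, and logarithms are natural. We write $H$ for entropy, $I$ for mutual information and $h$ for the binary entropy function. The right measure of memory turns out to be
\[
\kappa_n=\frac{d\,M\log2}{\zeta\, m}\cdot\frac{\log n}{n},
\qquad\text{where}\quad \zeta=\int_0^1h(x)\,\frac{dx}{x}=\frac{\pi^2}{6}.
\]
Put $f(u)=1-(1-u)^d$ and $g(u)=du-f(u)$ for $0\le u\le1$. With $u_+=\max(u,0)$, define
\[
g_v(u)=\frac{g(\min(v,u_+))}{v},
\qquad
F(\tau,\kappa)=\sup_{0<v\le1}\int_0^\tau g_v(1-\kappa s)\,ds .
\]
Let $\tau_d(\kappa)$ be the unique solution $\tau$ of
\begin{equation}\label{eq:tau}
d\tau=1+F(\tau,\kappa),
\end{equation}
and let $\tau_d(\infty)=1/d$. Our main result, Theorem~\ref{thm:main}, is that
\[
T^d_{m,n}(M)=(\tau_d(\kappa)+o(1))\,n\log n\qquad\text{whenever }\kappa_n\to\kappa\in[0,\infty].
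\]
The curve has a phase transition. For example, $\tau_2(\kappa)=\frac12+\frac{3}{16\kappa}$ holds precisely when $\kappa\ge\frac{13}8$. The result also shows that additional sets are no longer cheap: to first order, collecting $m$ sets with $M$ bits takes as long as collecting one set with $M/m$ bits.

Section~\ref{sec:existing} reviews earlier work. We prove the lower bound in Section~\ref{sec:lower} and construct a matching collector in Section~\ref{sec:upper}. Section~\ref{sec:asym} combines the two bounds and analyzes \eqref{eq:tau}. The elementary properties of $F$ and $\tau_d$ are collected there in Lemma~\ref{lem:curve}, which we use freely before that point. Numerical values are given in Section~\ref{sec:num}.

\section{Existing Results}\label{sec:existing}

The closest results concern unlimited memory, or limited memory with a different objective.

\begin{itemize}
\item \emph{No choice} (\cite{NS}). A collector who always keeps the first coupon of the pack needs no memory, and has
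\begin{equation}\label{eq:NS}
E(D)=n\log n+(m-1)n\log\log n+O(n).
\end{equation}

\item \emph{Choice with unlimited memory} (\cite{XT,DS}). Xu and Tang show that keeping the least collected coupon is optimal, and that then
\[
E(D)=\frac nd\log n+\frac nd(m-1)\log\log n+O(n).
\]
For $m=1$, Doumas and Spektor give a full expansion and a Gumbel limit.

\item \emph{Choice with limited memory, for at most $n$ runs} (\cite{AGL,BM}). Alon, Gurel-Gurevich and Lubetzky place $(1-\delta)n$ balls in $n$ bins. When $d$ is at least a suitable multiple of $\log n$ and $M\ge\log^2n$, they locate the threshold for avoiding collisions at $dM=\Theta(n)$. They, and independently Benjamini and Makarychev, also bound the maximum load from below when $M=n^{1-\delta}$. These lower bounds hold even with $M$ fresh bits of advice before every run. Our threshold is invisible in that model: after $O(n\log\log n)$ runs, $n/\log^2n$ bits of advice suffice to list all incomplete coupons.

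\item \emph{Limited memory without choice} (\cite{RZ,Din}). Raz and Zhan study a collector who may stop only when he is certain that he has seen every coupon. They prove that stopping within $t$ runs with high probability requires $t(M+\log n)=\Omega(n^2)$. Dinur proves bounded-error time--space lower bounds in their random-query model. In that setting memory limits what the collector knows, but has no effect on what he holds.
\end{itemize}

We know of no earlier lower bound on $T^d_{m,n}(M)$ beyond the one for unlimited memory. We borrow from \cite{RZ} the idea of asking which coupons a memory state certifies. However, our collector owes no certificate. We have to show that some coupon really is incomplete, however he uses uncertain information to steer his choices.

\section{Lower Bound on $T^d_{m,n}(M)$}\label{sec:lower}

In this section $\kappa_n\to\kappa\in(0,\infty)$, and all estimates are uniform over $M$-bit collectors. We may therefore fix the seed.

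As is usual for time--space tradeoffs \cite{BC}, we reveal the memory at regularly spaced times. We first bound the rate at which these states can make it nearly certain that a copy was kept. We then show that all other coupons behave no better than Poisson variables, so that they compete for a limited supply of runs. A second moment argument finishes the proof.

\subsection{Clocks and blocks}

Only the first $O(n\log n)$ runs matter. We may thus assume that after $n^2$ runs the collector freezes his memory and always keeps the first coupon. Let $W$ consist of his memory and the number of runs so far, capped at $n^2$. Let $\lambda_i(W)$ be the probability that the next run keeps coupon $i$. A kept coupon must be in the pack, so for every $V\subseteq[n]$,
\begin{equation}\label{eq:rates}
\sum_i\lambda_i=1,\qquad \lambda_i\le\frac dn,\qquad \sum_{i\in V}\lambda_i\le f(|V|/n)+O(1/n).
\end{equation}

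We pass to continuous time. Give each coupon an independent Poisson clock of rate $1$, whose rings carry independent uniform marks. When clock $i$ rings, its mark is used to trigger a run with probability $n\lambda_i(W)/d$, and to draw the pack conditionally on $i$ being kept. Runs then occur at the constant rate $n/d$, and their sequence has the correct law.

Cut time into \emph{blocks} $((b-1)A,bA]$, where $A\ge2$ is a fixed integer to be chosen. Let $N_{ib}$ be the number of copies of $i$ kept in block $b$, capped at $m$. We remove most correlations by the pinning lemma of Montanari \cite{Mon} and of Raghavendra and Tan \cite{RT}. Put $K=\lceil n/\log^2n\rceil$.

\begin{lemma}\label{lem:pin}
For every $b$ there is a deterministic set $P_b$ of fewer than $K$ coupons such that
\[
\sum_{i,j}I\big(N_{ib};N_{jb}\mid W_{(b-1)A},W_{bA},(N_{lb})_{l\in P_b}\big)\le\frac{n^2\log(m+1)}{K}.
\]
\end{lemma}

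\begin{proof}
For any coupons $j,i_1,\dots,i_K$, the chain rule gives
\[
\sum_{l=1}^K I\big(N_{jb};N_{i_lb}\mid W_{(b-1)A},W_{bA},N_{i_1b},\dots,N_{i_{l-1}b}\big)\le\log(m+1).
\]
Average over independent uniform $j,i_1,\dots,i_K$, and fix the best $l$ and $i_1,\dots,i_{l-1}$.
\end{proof}

For $t$ in block $b$, let the \emph{state} $Z_t$ consist of $W_t$ and the capped counts of the coupons in $P_b$ since the start of the block. Set $Z_0=W_0$. Each $Z_t$ takes at most $e^S$ values, where
\begin{equation}\label{eq:S}
S=M\log2+O(K)=(1+o(1))\,\frac{\zeta\kappa mn}{d\log n}.
\end{equation}
Write $\Pi_B=(Z_{bA})_{0\le b\le B}$. Prescribing the states at a sequence of times places a separate condition on the rings and marks in each intervening interval. These intervals therefore remain independent. In particular, given $\Pi_B$, the first $B$ blocks are independent, and block $b$ has the conditional law that appears in Lemma~\ref{lem:pin}.

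\begin{lemma}\label{lem:basic}
Fix an interval inside a block, and condition on its initial state. Let $Z$ be its final state, let $p(z)=P(Z=z)$, and put $Y=\log(1/p(Z))$. Let $\xi_i$ indicate that clock $i$ is silent in the interval. Then $E(Y)\le S$, $E(Y^2)=O(S^2)$, and
\begin{equation}\label{eq:basic}
\sum_i\big(E(\xi_i\mid Z)-E(\xi_i)\big)^2\le Y/2 .
\end{equation}
Moreover, at most $2e^{2A}Y$ coupons $i$ satisfy $P(i\text{ is not kept in the interval}\mid Z)\le e^{-A}/2$.
\end{lemma}

\begin{proof}
We have $E(Y)=H(Z)\le S$ and $P(Y>S+x)\le e^{-x}$. The law of $(\xi_i)$ given $Z=z$ has relative entropy at most $\log(1/p(z))$ with respect to its unconditional law. The latter is a product, so the relative entropies of the marginals sum to at most the same amount. Pinsker's inequality gives \eqref{eq:basic}. A coupon with a silent clock is not kept, and $E(\xi_i)\ge e^{-A}$. Each coupon in the last assertion therefore contributes at least $e^{-2A}/4$ to \eqref{eq:basic}.
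\end{proof}

\subsection{The cost of certifying a copy}

For $0\le k<m$ and a small $\varepsilon>0$, define
\[
q_{ib}(k)=P(N_{ib}\le k\mid\Pi_b),\qquad c_{ib}=\#\{k:\ 0\le k<m,\ q_{ib}(k)\le\varepsilon\}.
\]
We say that block $b$ \emph{certifies} $c_{ib}$ copies of $i$. Lemma~\ref{lem:basic} bounds the number of certified copies up to a constant factor. To find the exact constant we use a potential.

Let $U$ be a random subset of a finite set $\Omega$. Independently of $U$, let $R_x$ contain each element of $\Omega$ independently with probability $x$. Put
\[
\Theta(U)=\int_0^1H(U\cap R_x)\,\frac{dx}x .
\]
This number depends only on the law of $U$, and $\Theta(\Omega)=\zeta|\Omega|$.

\begin{lemma}\label{lem:potential}
The potential has the following properties.
\begin{enumerate}
\item[(a)] If $U\subseteq U'$ almost surely, then $\Theta(U)\le\Theta(U')$.
\item[(b)] For $0<\delta\le1/2$, we have $\Theta(U\cap R_{e^{-\delta}})\ge\Theta(U)-\delta\big(H(U)+|\Omega|h(\delta)\big)$.
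\item[(c)] For $A\ge2$, we have $\Theta(\Omega)-\Theta(U)\ge(\zeta-2/A)\,E|\Omega\setminus U|-H(U)\log A$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\mu_x$ be the law of $U'\cap R_x$. For a set $X$ and an element $e\notin X$,
\begin{equation}\label{eq:ratio}
\mu_x(X)=\sum_{V\supseteq X}P(U'=V)\,x^{|X|}(1-x)^{|V|-|X|}\ \ge\ \frac{1-x}{x}\,\mu_x(X\cup\{e\}).
\end{equation}
For a deterministic set $V$ contained in some possible value of $U'$, put
\[
\psi(V)=\int_0^1E\big(-\log\mu_x(V\cap R_x)\big)\,\frac{dx}{x}.
\]
This is finite, since the expectation is $O(x\log\frac1x)$ near $0$ and $O(\log\frac1{1-x})$ near $1$. Adding an element $e$ to $V$ changes $V\cap R_x$ with probability $x$. Hence, within the domain of $\psi$, \eqref{eq:ratio} gives
\[
\psi(V\cup\{e\})-\psi(V)\ge\int_0^1\log\frac{1-x}{x}\,dx=0 .
\]
Entropy is at most cross-entropy, so $\Theta(U)\le E\psi(U)\le E\psi(U')=\Theta(U')$.

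(b) A change of variables gives $\Theta(U\cap R_{e^{-\delta}})=\int_0^{e^{-\delta}}H(U\cap R_x)\,dx/x$. On the omitted range, $H(U\cap R_x)\le H(U)+H(R_x)\le H(U)+|\Omega|h(\delta)$.

(c) We have $H(U\cap R_x)=h(x)E|U|+I(U;U\cap R_x)$. For $x\ge1/A$, bound the mutual information by $H(U)$. For $x<1/A$, bound it by the mean relative entropy of the law of $U\cap R_x$ given $U$ with respect to the law of $R_x$. This equals $E|\Omega\setminus U|\log\frac1{1-x}$, which is at most $2xE|\Omega\setminus U|$. Now integrate.
\end{proof}

Part (a) will show that a collector gains nothing by forgetting, even if forgetting lets him compress the rest of what he knows.

\begin{lemma}\label{lem:cert}
For every $\eta>0$ there are an integer $A\ge2$ and a number $\varepsilon\in(0,e^{-A}/2]$, depending only on $\eta$ and $m$, such that for large $n$ and every $b$,
\[
E\Big(\sum_ic_{ib}\Bigm|\Pi_{b-1}\Big)\le(1+\eta)\frac{AS}{\zeta}.
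\]
\end{lemma}

\begin{proof}
Condition on $\Pi_{b-1}$ throughout. Place grid points $r=0,1,\dots,An$ in the block, with spacing $1/n$. Let $Z(r)$ be the state at point $r$, and let $N_i(r)$ be the uncapped number of copies of $i$ kept in the block up to that point. For an integer $J\ge2$ and $0\le j\le J$, put $\theta_j=\frac12e^{-A}J^{-j}$ and
\[
c_i^j(r)=\#\{k:\ 0\le k<m,\ P(N_i(r)\le k\mid Z(r))\le\theta_j\}.
\]
These numbers are nonincreasing in $j$ and vanish at $r=0$. We take $\varepsilon=\theta_J$, so that $c_{ib}=c_i^J(An)$.

The number $c_i^j(r)$ may increase without a copy of $i$ being kept. To correct this, define for $j<J$
\[
C_i^j(r)=\min_{0\le u\le r}\big(c_i^j(u)+N_i(r)-N_i(u)\big).
\]
Then $0\le C_i^j(r)\le c_i^j(r)$ and
\begin{equation}\label{eq:increment}
C_i^j(r+1)\le C_i^j(r)+N_i(r+1)-N_i(r).
\end{equation}

First, we claim that the correction is usually small:
\begin{equation}\label{eq:doob}
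P\big(C_i^j(r)<c_i^{j+1}(r)\mid Z(r)\big)\le1/J .
\end{equation}
Fix a value of $Z(r)$ for which $k=c_i^{j+1}(r)-1$ is nonnegative. For $u\le r$, let $\mathcal G_u$ be generated by $Z(u)$ and the rings and marks between points $u$ and $r$. These $\sigma$-fields increase as $u$ decreases. So $P(N_i(r)\le k\mid\mathcal G_u)$, for $u=r,r-1,\dots,0$, is a nonnegative martingale that starts at a value at most $\theta_{j+1}$. The increment $N_i(r)-N_i(u)$ is $\mathcal G_u$-measurable, and the later rings and marks are independent of $(Z(u),N_i(u))$. The value of the martingale at $u$ is therefore $P(N_i(u)\le k'\mid Z(u))$, evaluated at $k'=k-(N_i(r)-N_i(u))$. If $C_i^j(r)\le k$, then $c_i^j(u)\le k'<m$ for some $u$, and this value exceeds $\theta_j$. Doob's maximal inequality proves \eqref{eq:doob}.

Second, we bound the entropy of the vector $C^j(r)$, using
\[
H(C^j(r))\le S+\sum_iH(C_i^j(r)\mid Z(r)).
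\]
Fix $Z(r)$. A coupon with $c_i^0(r)=0$ contributes nothing for any $j$. By Lemma~\ref{lem:basic}, the expected number of other coupons is at most $2e^{2A}S$. For each of them, $c_i^j(r)\ne c_i^{j+1}(r)$ for at most $m$ indices $j$. For the remaining indices, \eqref{eq:doob} shows that $C_i^j(r)=c_i^j(r)$ with conditional probability at least $1-1/J$. Fano's inequality now gives
\begin{equation}\label{eq:entropy}
\frac1J\sum_{j<J}H(C^j(r))\le(1+2e^{2A}\omega_J)S,
\qquad \omega_J=h(1/J)+\frac{(m+1)\log(m+1)}J .
\end{equation}

Third, we apply the potential. Fix $j$, take $\Omega=[n]\times[m]$, and put $U_r=\{(i,k)\in\Omega:k>C_i^j(r)\}$. Then $U_0=\Omega$. By \eqref{eq:increment}, in one grid step row $i$ of $U_r$ loses an initial segment whose length is at most the number of rings of clock $i$. These numbers are independent of each other and of $U_r$. The probability of at least $l$ rings is at most $(1-e^{-1/n})^l$, because each of $l$ waiting times must be at most $1/n$. This bound is the probability that $R_{e^{-1/n}}$ omits $l$ given elements. We can therefore couple the sets so that $U_{r+1}\supseteq U_r\cap R_{e^{-1/n}}$. Parts (a) and (b) of Lemma~\ref{lem:potential} give
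\[
\Theta(U_r)-\Theta(U_{r+1})\le\tfrac1nH(C^j(r))+m\,h(1/n).
\]
Summing over $r$ and using part (c), we obtain
\[
(\zeta-2/A)\,E\sum_iC_i^j(An)\le\frac1n\sum_{r<An}H(C^j(r))+H(C^j(An))\log A+O(\log n).
\]
By \eqref{eq:doob}, $E(C_i^j(An))\ge(1-1/J)E(c_{ib})$. Averaging over $j$ and using \eqref{eq:entropy} yields
\[
(\zeta-2/A)(1-1/J)\,E\sum_ic_{ib}\le(A+\log A)(1+2e^{2A}\omega_J)S+O(\log n).
\]
Choose $A$ large, and then $J$ large.
\end{proof}

\subsection{The remaining coupons}

From now on $A$ and $\varepsilon$ are as in Lemma~\ref{lem:cert}. Define the \emph{exposure} of coupon $i$ in block $b$ by
\[
x_{ib}=-\log P(N_{ib}\le c_{ib}\mid\Pi_b).
\]
By the definition of $c_{ib}$, we have $0\le x_{ib}\le\log(1/\varepsilon)$. The next lemma says that exposure obeys the supply constraint in \eqref{eq:rates}.

\begin{lemma}\label{lem:supply}
There are random variables $e_b\ge0$ with $E(e_b)=O(n/\sqrt{\log n})$ such that, simultaneously for all $V\subseteq[n]$,
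\[
\sum_{i\in V}x_{ib}\le\frac{An}{d}f(|V|/n)+e_b .
\]
\end{lemma}

\begin{proof}
Condition on $\Pi_{b-1}$. Let $Y$ be as in Lemma~\ref{lem:basic} for the whole block. Let $\nu_i$ be the expected uncapped number of copies of $i$ kept in the block, given $\Pi_b$.

For fixed $V$, let $N_V$ be the number of copies kept from $V$ in the block. The intensity bound in \eqref{eq:rates} gives
\[
\log E(e^{\theta N_V})\le(e^\theta-1)\Big(\frac{An}{d}f(|V|/n)+O(1)\Big)\qquad(\theta>0).
\]
Conditioning on the final state increases the left side by at most $Y$. Jensen's inequality with $\theta=1/\sqrt{\log n}$ shows that, for every final state and every $V$,
\begin{equation}\label{eq:nu}
\sum_{i\in V}\nu_i\le\frac{An}{d}f(|V|/n)+O\big(n/\sqrt{\log n}\big)+Y\sqrt{\log n}.
\end{equation}

Next cut the block into $L=\lceil\sqrt{\log n}\rceil$ equal pieces. Let $a_{il}$ be the probability that $i$ is kept in piece $l$, given the states at the ends of all the pieces. Only the two ends of piece $l$ matter, and $a_{il}$ is at most the conditional probability that clock $i$ rings there. The unconditional probability is at most $A/L$, so \eqref{eq:basic} gives
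\[
E\sum_{i,l}a_{il}^2\le L\big(2n(A/L)^2+S\big)=O\big(n/\sqrt{\log n}\big).
\]
Since $1-a\ge e^{-a}(1-a^2)$ on $[0,1]$, we have $\prod_l(1-a_{il})\ge\exp(-\sum_la_{il})-\sum_la_{il}^2$. Put $\chi_i=E(\sum_la_{il}^2\mid\Pi_b)$. Conditional independence of the pieces and Jensen's inequality give
\[
q_{ib}(0)\ge e^{-\nu_i}-\chi_i .
\]
If $q_{ib}(0)>e^{-A}/2$, then $c_{ib}=0$, and this inequality implies
\[
x_{ib}\le\nu_i+\log\big(1+\chi_i/q_{ib}(0)\big)\le\nu_i+2e^A\chi_i .
\]
There are at most $2e^{2A}Y$ other coupons, each with exposure at most $\log(1/\varepsilon)$. Add these errors to \eqref{eq:nu}, and use $E(Y)\le S$ and $E\sum_i\chi_i=O(n/\sqrt{\log n})$.
\end{proof}

Call coupon $i$ \emph{alive} after block $B$ if $\sum_{b\le B}c_{ib}<m$. Fix a constant $\gamma\in(0,1)$ and a horizon $t^*=AB^*=O(\log n)$. For $0\le B\le B^*$, let $G_B$ be the set of coupons that are alive after block $B$ and satisfy
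\[
\sum_{b\le B}x_{ib}+t^*-AB\le(1-\gamma)\log n .
\]

\begin{lemma}\label{lem:second}
With probability $1-o(1)$, either $|G_B|<n/\log^2n$ for all $B\le B^*$, or the collection is incomplete at time $t^*$.
\end{lemma}

\begin{proof}
Fix $B$ and condition on $\Pi_B$, which determines $G_B$. For $i\in G_B$, let $\mathcal E_i$ be the event that $N_{ib}\le c_{ib}$ for all $b\le B$ and that clock $i$ is silent during $(AB,t^*]$. On this event $i$ is incomplete at time $t^*$. Independence gives $P(\mathcal E_i)\ge n^{\gamma-1}$.

Let $\Delta_{ijb}$ be the total variation distance between the conditional law of $(N_{ib},N_{jb})$ and the product of its marginals. Call $(i,j)$ \emph{exceptional} if $i=j$, or if $\Delta_{ijb}>\log^{-3}n$ for some $b\le B$. Let $X$ be the number of exceptional pairs. By Lemma~\ref{lem:pin} and the inequalities of Pinsker and Markov, the unconditional mean of $X$ is $O(n\log^9n)$.

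For a pair in $G_B$ that is not exceptional,
\[
\frac{P(\mathcal E_i\cap\mathcal E_j)}{P(\mathcal E_i)P(\mathcal E_j)}\le\prod_{b\le B}\big(1+\varepsilon^{-2}\Delta_{ijb}\big)=1+O(\log^{-2}n).
\]
For an exceptional pair in $G_B$, the same ratio is at most $n^{1-\gamma}$. Suppose that $|G_B|\ge n/\log^2n$, and apply Chebyshev's inequality to $\sum_{i\in G_B}\mathbf 1_{\mathcal E_i}/P(\mathcal E_i)$. The conditional probability that no $\mathcal E_i$ occurs is at most
\[
O(\log^{-2}n)+X\,n^{-1-\gamma}\log^4n .
\]
The mean of this bound is $O(\log^{-2}n)$. Sum over the $O(\log n)$ values of $B$.
\end{proof}

We can now prove the lower bound.

\begin{theorem}\label{thm:lower}
Suppose that $\kappa_n\to\kappa\in(0,\infty)$ and $0<\tau<\tau_d(\kappa)$. Then $P(D\le\tau n\log n)\to0$, uniformly over all $M$-bit collectors.
\end{theorem}

\begin{proof}
By continuity, we can choose $\tau'>\tau$ and $\kappa'=(1+\eta)\kappa>\kappa$ with $\tau'<\tau_d(\kappa')$. Then $F(\tau',\kappa')>d\tau'-1$, so there are $v\in(0,1]$ and $\gamma\in(0,1)$ such that
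\begin{equation}\label{eq:v}
\int_0^{\tau'}g_v(1-\kappa's)\,ds\ge d\tau'-1+3\gamma .
\end{equation}
Take $A$ and $\varepsilon$ from Lemma~\ref{lem:cert}. Put $B^*=\lceil d\tau'\log n/A\rceil$, $t^*=AB^*$ and $s_b=bA/(d\log n)$. The estimates below hold with probability $1-o(1)$.

By Lemma~\ref{lem:basic}, $\sum_ic_{ib}$ has second moment $O(S^2)$. Subtracting conditional means and summing over $b\le B^*$ gives a martingale with variance $O(S^2\log n)=o(n^2)$. The maximal inequality, Lemma~\ref{lem:cert} and \eqref{eq:S} show that, for all $b\le B^*$, the first $b$ blocks certify at most $(\kappa's_b+o(1))mn$ copies. Hence at least $(1-\kappa's_b-o(1))n$ coupons are alive after block $b$.

Let $B_i$ be the largest $B\in\{0,\dots,B^*\}$ such that $i$ is alive after block $B$, and define the \emph{loss} of $i$ by
\[
\ell_i=\sum_{b\le B_i}(A-x_{ib}).
\]
Let $V$ consist of $\lceil vn\rceil$ coupons with the largest values of $B_i$, and put $V_b=\{i\in V:B_i\ge b\}$. Then $|V_b|/n\ge\min(v,1-\kappa's_b)-o(1)$. Markov's inequality gives $\sum_{b\le B^*}e_b=o(n\log n)$. By Lemma~\ref{lem:supply},
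\[
\sum_{i\in V}\ell_i\ge\sum_{b\le B^*}\Big(\frac{An}{d}\,g(|V_b|/n)-e_b\Big)
\ge vn\log n\,\Big(\int_0^{\tau'}g_v(1-\kappa's)\,ds-o(1)\Big).
\]
So, by \eqref{eq:v}, the average loss in $V$ is at least $(d\tau'-1+3\gamma-o(1))\log n$. No loss exceeds $t^*\le d\tau'\log n+A$. At least a fraction $\gamma/2$ of the coupons in $V$ must therefore have $\ell_i\ge(d\tau'-1+2\gamma)\log n$.

Each such coupon satisfies $t^*-\ell_i\le(1-\gamma)\log n$, which means that $i\in G_{B_i}$. There are only $O(\log n)$ possible values of $B_i$, so some $G_B$ has at least $n/\log^2n$ elements. By Lemma~\ref{lem:second}, the collection is incomplete at time $t^*$. By that time $(\tau'+o(1))n\log n$ runs have taken place.
\end{proof}

\section{Upper Bound on $T^d_{m,n}(M)$}\label{sec:upper}

Again let $\kappa_n\to\kappa\in(0,\infty)$, and fix $\tau>\tau_d(\kappa)$. Choose $\kappa'\in(0,\kappa)$ with $\tau>\tau_d(\kappa')$. Then choose an integer $J$ and a number $\gamma>0$ such that
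\begin{equation}\label{eq:slack}
d\tau-F(\tau,\kappa')-d^2\tau/J\ge1+2\gamma .
\end{equation}
Our collector certifies copies on a fixed schedule, and shares the other runs among the coupons whose turn has not yet passed. Keeping accounts for only part of the bins at a time is an idea used in \cite{AGL}. The sharing is done by mixing priority orders, as in multiclass queueing \cite{CM}.

Split the coupons into $J$ classes of size $n/J+O(1)$, and give each coupon $m$ \emph{tokens}. List the tokens class by class, passing through the coupons of each class $m$ times in the same order. The token in position $\alpha$ \emph{opens} after run $t_\alpha=\lceil\alpha\log n/(m\kappa')\rceil$, and is then \emph{pending} until it is cleared. For large $n$, two tokens of the same coupon open at least $\Gamma=\lfloor n\log n/(2Jm\kappa')\rfloor$ runs apart. A coupon is \emph{urgent} if it has a pending token. A class is \emph{waiting} until its last token opens. For class $j$, this happens after $(j/(J\kappa')+o(1))n\log n$ runs.

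In each run the collector acts as follows.
\begin{enumerate}
\item If the pack contains an urgent coupon, he keeps the first such coupon and clears its newest pending token.
\item Otherwise he draws a fresh random ranking of the classes, from a law specified in Lemma~\ref{lem:ranking}. He keeps the first coupon of the highest-ranked waiting class present in the pack. If no waiting class is present, he keeps the first coupon.
\end{enumerate}

Only the pending tokens have to be remembered. After run $t$, let $\mathcal P_t$ be the set of pending tokens with $t_\alpha<t$. Put $\rho=(1-1/\sqrt{\log n})\,d/n$. Let $Q_t$ be the product measure that includes each token with $t_\alpha<t$ with probability
\[
p_\alpha=\exp\big(-\rho\min(t-t_\alpha,\Gamma)\big).
\]
We say that the memory \emph{overflows} if $Q_t(\mathcal P_t)<2^{1-M}$. After an overflow, and in any case after run $t_{\rm end}=\lceil\tau n\log n\rceil$, the collector always keeps the first coupon. At most $2^{M-1}$ sets do not overflow, so he is an $M$-bit collector.

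Call a token \emph{young} if $p_\alpha>1/2$, and \emph{old} otherwise. There are $O(n/\log n)$ young tokens, and before an overflow fewer than $M$ old tokens are pending. So there are $O(n/\log n)$ urgent coupons. A pack contains a given coupon together with another urgent one with probability $O(1/(n\log n))$. In particular, while the two rules are in use, each urgent coupon is kept with probability at least $\rho$ in every run.

\begin{lemma}\label{lem:overflow}
The probability of an overflow by run $t_{\rm end}$ is $o(1)$.
\end{lemma}

\begin{proof}
Fix $t\le t_{\rm end}$, and let $\mathcal O$ be the event that there is no earlier overflow. Let $\mathcal E_\alpha$ be the event that, after run $t$, token $\alpha$ is pending (if it is old) or cleared (if it is young). Put $\bar p_\alpha=\min(p_\alpha,1-p_\alpha)$ and $w_\alpha=\log((1-\bar p_\alpha)/\bar p_\alpha)$. Then $0\le w_\alpha=O(\log n)$, and
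\[
-\log Q_t(\mathcal P_t)=\sum_\alpha\Big(\log\frac1{1-\bar p_\alpha}+w_\alpha\mathbf 1_{\mathcal E_\alpha}\Big).
\]

During its first $\Gamma$ runs a token is the newest one of its coupon. While pending, it is then cleared with probability at least $\rho$ per run, and the clearings of different tokens in a run are disjoint events. Hence, for any set $X$ of old tokens,
\[
P\Big(\mathcal O\cap\bigcap_{\alpha\in X}\mathcal E_\alpha\Big)\le\prod_{\alpha\in X}\bar p_\alpha .
\]
Young tokens belong to distinct coupons, and a token is cleared only if its coupon is offered after it opens. The indicators that a given coupon lies in a given pack are negatively associated \cite{JP}. So, for a set $X$ of young tokens, the same probability is at most $\prod_{\alpha\in X}(1-(1-d/n)^{t-t_\alpha})$. Each factor here is at most $(1+o(1))\bar p_\alpha$, uniformly in $\alpha$ and $t$.

These product bounds give a Chernoff estimate, as in \cite{PS}. Take $\theta=n^{-1/2}$ and expand $\prod_\alpha(1+(e^{\theta w_\alpha}-1)\mathbf 1_{\mathcal E_\alpha})$. Separately for the old and the young tokens, we get
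\[
E\Big(\mathbf 1_{\mathcal O}\exp\Big(\theta\sum_\alpha w_\alpha\mathbf 1_{\mathcal E_\alpha}\Big)\Big)\le\exp\Big((1+o(1))\,\theta\sum_\alpha w_\alpha\bar p_\alpha\Big).
\]
Therefore, on $\mathcal O$ and outside an event of probability at most $2\exp(-n^{1/4})$,
\[
-\log Q_t(\mathcal P_t)\le(1+o(1))\sum_\alpha h(p_\alpha)+2n^{3/4}.
\]
Tokens open at rate $m\kappa'/\log n$ per run, and $e^{-\rho\Gamma}\le n^{-c}$ for a constant $c>0$. Thus
\[
\sum_\alpha h(p_\alpha)\le(1+o(1))\frac{m\kappa'}{\log n}\int_0^\infty h(e^{-\rho u})\,du+mn\,h(e^{-\rho\Gamma})
=(1+o(1))\frac{\zeta\kappa'mn}{d\log n}.
\]
The right side is $(\kappa'/\kappa+o(1))M\log2$, and $\kappa'<\kappa$. A union bound over $t$ completes the proof.
\end{proof}

We now choose the rankings. Measure time $s$ in units of $n\log n$ runs, and regard class $j$ as waiting when $s<j/(J\kappa')$. For a ranking $\sigma$, let $a_j(s)$ be the number of waiting classes ranked above class $j$. Define
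\[
L_j(\sigma)=J\int_0^{\min(\tau,\,j/(J\kappa'))}\Big[g\Big(\frac{a_j(s)+1}J\Big)-g\Big(\frac{a_j(s)}J\Big)\Big]\,ds .
\]

\begin{lemma}\label{lem:ranking}
There is a law for $\sigma$ under which $E(L_j(\sigma))\le F(\tau,\kappa')+d^2\tau/J$ for every $j$.
\end{lemma}

\begin{proof}
Let $V$ consist of the top $l$ classes of a ranking $\sigma$, and let $l(s)$ of them be waiting at time $s$. Then $l(s)\le\min(l,\,J(1-\kappa's)_++1)$. The sum of the integrands over $V$ telescopes, and $g_{l/J}$ is $d^2$-Lipschitz. Hence
\[
\frac1l\sum_{j\in V}L_j(\sigma)=\frac Jl\int_0^\tau g\big(l(s)/J\big)\,ds\le F(\tau,\kappa')+d^2\tau/J .
\]
Given a probability vector $(y_j)$, let $\sigma$ rank the classes by decreasing $y_j$. The vector is a mixture of uniform distributions on top segments of $\sigma$, so $\sum_jy_jL_j(\sigma)$ satisfies the same bound. The minimax theorem for finite games gives the required law.
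\end{proof}

\begin{theorem}\label{thm:upper}
Suppose that $\kappa_n\to\kappa\in(0,\infty)$ and $\tau>\tau_d(\kappa)$. Then $T^d_{m,n}(M)\le(\tau+o(1))\,n\log n$.
\end{theorem}

\begin{proof}
Consider an incomplete coupon $i$ of class $j$, in a run in which the two rules are in use. If class $j$ is no longer waiting, all $m$ tokens of $i$ have opened. They cannot all have been cleared, so $i$ is urgent and is kept with probability at least $(d-o(1))/n$.

Suppose instead that class $j$ is waiting, and that $a$ waiting classes are ranked above it. Rule 2, applied to every pack, would select class $j$ with probability $f((a+1)/J)-f(a/J)+O(1/n)$, and it treats the members of the class symmetrically. Other urgent coupons reduce the probability of keeping $i$ by $o(1/n)$. So $i$ is kept with probability at least
\[
\frac1n\Big(d-J\Big[g\Big(\frac{a+1}J\Big)-g\Big(\frac aJ\Big)\Big]-o(1)\Big).
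\]
Averaging over the fresh ranking gives deterministic lower bounds $r_t\ge0$ for the conditional probability of keeping $i$ in run $t$. They are valid as long as $i$ is incomplete and there has been no overflow. By Lemma~\ref{lem:ranking} and \eqref{eq:slack},
\[
\sum_{t\le t_{\rm end}}r_t\ge\big(d\tau-E(L_j(\sigma))-o(1)\big)\log n\ge(1+\gamma)\log n .
\]

Put $z=1/\log n$. Consider $z$ raised to the number of copies of $i$ held, and set this variable to zero once $i$ is complete or the memory overflows. In run $t$ its mean is multiplied by at most $1-(1-z)r_t$. Hence the probability that $i$ is incomplete after run $t_{\rm end}$, with no overflow, is at most
\[
z^{-m}\exp\big(-(1-z)(1+\gamma)\log n\big)=o(1/n).
\]
A union bound and Lemma~\ref{lem:overflow} give $P(D>t_{\rm end})=o(1)$. By \eqref{eq:NS}, the expected number of further runs in that event is $O(n\log n)$.
\end{proof}

\section{An Asymptotic Analysis ($n\to\infty$)}\label{sec:asym}

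We first establish the facts about \eqref{eq:tau} that were used above, and solve the equation for large $\kappa$. Put
\[
\beta_d=\max_{0<v\le1}\frac1v\int_0^v\big((1-u)-(1-u)^d\big)\,du,
\qquad \kappa^*_d=d(1-\beta_d).
\]

\begin{lemma}\label{lem:curve}
Each $g_v$ is nondecreasing and $d^2$-Lipschitz. For $0\le\kappa<\infty$, the function $d\tau-1-F(\tau,\kappa)$ is strictly increasing in $\tau$ and has a unique zero $\tau_d(\kappa)$. The function $\tau_d$ is continuous and strictly decreasing on $[0,\infty]$, from $1$ to $1/d$. For $0<\kappa<\infty$,
\[
\tau_d(\kappa)\le\frac1d+\frac{\beta_d}{\kappa},
\]
with equality if and only if $\kappa\ge\kappa_d^*$.
\end{lemma}

\begin{proof}
The function $g$ is increasing and strictly convex, with $g(0)=0$, $g(1)=d-1$ and $g'(u)\le d^2u$. This gives the first claim, and also $0\le g_v\le g(v)/v\le d-1$. Since $g(v)/v\to0$ as $v\to0$, the supremum defining $F$ is attained.

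It follows that $F$ is $(d-1)$-Lipschitz in $\tau$. So $d\tau-1-F$ increases with slope at least $1$, and its zero lies in $[1/d,1]$. On this range $F$ is Lipschitz in $\kappa$, which gives continuity. The values at the ends follow from $F(\tau,0)=(d-1)\tau$ and $F\le(d-1)/\kappa$.

To prove strict monotonicity, let $\kappa_1<\kappa_2$ and $\tau>0$, and let $v$ attain $F(\tau,\kappa_2)$. If $v>1-\kappa_2\tau$, the same $v$ gives a strictly larger integral for $\kappa_1$. Otherwise $F(\tau,\kappa_2)=\tau g(v)/v$, and the choice $v'=1-\kappa_1\tau>v$ gives the strictly larger value $\tau g(v')/v'$ for $\kappa_1$. In both cases $F(\tau,\kappa_1)>F(\tau,\kappa_2)$.

Finally,
\[
\int_0^\tau g_v(1-\kappa s)\,ds\le\frac1\kappa\int_0^1g_v(u)\,du=\frac1{\kappa v}\int_0^v(1-u)g'(u)\,du,
\]
with equality exactly when $\kappa\tau\ge1$. Thus $F\le d\beta_d/\kappa$, with the same condition for equality. So $\tau=1/d+\beta_d/\kappa$ is at least the solution of \eqref{eq:tau}, and equals it exactly when $\kappa/d+\beta_d\ge1$.
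\end{proof}

\begin{theorem}\label{thm:main}
Fix $d\ge2$ and $m\ge1$. If $\kappa_n\to\kappa\in[0,\infty]$, then
\[
\lim_{n\to\infty}\frac{T^d_{m,n}(M)}{n\log n}=\tau_d(\kappa).
\]
For an arbitrary sequence $M=M(n)$, the ratio tends to $1$ if and only if $M\log n/n\to0$, and it tends to $1/d$ if and only if $M\log n/n\to\infty$.
\end{theorem}

\begin{proof}
For $0<\kappa<\infty$, combine Theorems~\ref{thm:lower} and~\ref{thm:upper}. Since $T^d_{m,n}(M)$ is nonincreasing in $M$ and $\tau_d$ is continuous, this also gives the lower bound for $\kappa=0$ and the upper bound for $\kappa=\infty$. The upper bound for $\kappa=0$ is \eqref{eq:NS}. For the lower bound at $\kappa=\infty$, use the clocks of Section~\ref{sec:lower}, which can be constructed for any $M$. All $n$ clocks must ring before the collection is complete. With probability $1-o(1)$ this takes time $(1-o(1))\log n$, and hence $(1-o(1))(n\log n)/d$ runs. The last assertion follows from the strict monotonicity of $\tau_d$, by passing to subsequences along which $\kappa_n$ converges in $[0,\infty]$.
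\end{proof}

The transition at $\kappa_d^*$ has a simple meaning. Above it, the optimal schedule has time to open every token. Below it, a positive fraction of the coupons is collected without ever being tracked.

\section{Numerical Examples}\label{sec:num}

For $d=2$ and $d=3$, the expressions maximized in the definition of $\beta_d$ are $v/2-v^2/3$ and $v(1-v/2)^2$. Their maxima are at $v=3/4$ and $v=2/3$. Therefore
\[
\tau_2(\kappa)=\frac12+\frac3{16\kappa}\quad\Big(\kappa\ge\frac{13}8\Big),
\qquad
\tau_3(\kappa)=\frac13+\frac8{27\kappa}\quad\Big(\kappa\ge\frac{19}9\Big).
\]

For $d=2$ the rest of the curve is also explicit. Here $g(u)=u^2$. If $a=\kappa\tau\in(0,1)$, then $\kappa F$ is the maximum of the concave function $v-\frac23v^2-\frac{(1-a)^3}{3v}$ on $[1-a,1]$. The maximum occurs where $(1-a)^3=4v^3-3v^2$, and equals $2v(1-v)$. The branch $0<\kappa<13/8$ is thus parametrized by $3/4<v<1$:
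\[
a=1-(4v^3-3v^2)^{1/3},\qquad \kappa=2a-2v(1-v),\qquad \tau_2=a/\kappa .
\]

Table~\ref{tab:values} evaluates these formulas for one memory size and several values of $m$. With unlimited memory, every entry in the last row would be $0.5$.

\begin{table}[ht]
\centering
\caption{$d=2$ and $M\sim\frac{\pi^2}{2\log2}\cdot\frac{n}{\log n}$, so that $\kappa=6/m$.}\label{tab:values}
\medskip
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
$m$ & 1 & 2 & 3 & 6 & 12 & 24\\
\hline
$\kappa$ & 6 & 3 & 2 & 1 & 0.5 & 0.25\\
$\lim T^2_{m,n}(M)/(n\log n)$ & 0.53 & 0.56 & 0.59 & 0.68 & 0.78 & 0.86\\
\hline
\end{tabular}
\end{table}

\section{Conclusion and Future Work}

For fixed $d$ and $m$, we have found the leading term of the optimal collection time at every memory size. The factor $d$ of Xu and Tang survives a reduction of memory from order $n$ bits to any amount much larger than $n/\log n$, and no further. At that scale it is lost along the curve $\tau_d$, and each additional set takes its own share of the memory.

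Several questions remain. We have not determined the lower-order terms or the fluctuations of the optimal completion time. Our constants depend on $d$ and $m$, so the case in which these grow with $n$ needs further work. Finally, our collector relies on unrestricted computation to encode the pending tokens. For scheduling applications, it would be useful to attain the same curve with a small amount of work per run.

\end{document}
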